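# Vibrational Realizability of Functional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast oscillations of its parameters make a linear network behave, on average, like a different network, called its functional network. Existing designs produce particular changes, such as the removal of an edge. We ask for *all* the functional networks that can be produced when the vibrated edges and nodes are prescribed and the waveforms and amplitudes are free. We determine this set, up to its relative boundary, for every placement without a *rigid pair*, a special vibrated two-cycle whose weights have opposite signs. This covers every placement with no cycle of vibrated edges, and every placement in a network whose reciprocal edges agree in sign. The answer is a system of convex inequalities of polynomial size, and a single linear matrix inequality if only edges vibrate. When rigid pairs are allowed, linear optimization over the set is NP-hard. We also show that every network of $n$ stable nodes can be stabilized by vibrating at most $n-1$ edges, and that some networks need this many.

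## I. Introduction

Vibrational control changes the behavior of a system by modulating its parameters at high frequency [1], [2]. It needs no measurements, which makes it attractive for networks whose states are hard to observe. Nobili, Qin, Avizzano, Bassett and Pasqualetti [3] explained its effect on a linear network through the *functional network*, the weighted graph of the averaged system. They stabilize a class of networks by making this graph acyclic.

A device usually has access to only some edges and nodes, but is free to choose the signals that it applies there. It is therefore natural to ask: *which functional networks can be produced from a given placement of the vibrations?* An answer would describe the best that the device can do, including the side effects that no waveform can avoid.

**Related work.** The condition in [3] requires that reciprocal edges agree in sign and that the other edges form no cycle. The design vibrates one edge of each reciprocal pair. Later papers give sufficient conditions for increasing, decreasing, removing and creating edges [4], [5]. The closest is [5], which defines realizable perturbations, constructs several families of them, and observes that joint vibrations can cause unintended changes. We know of no earlier description of the whole realizable set for a general placement.

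Our starting point is that fast controls produce convex combinations of conjugates of the drift. This idea is standard in geometric control [6] and in Hamiltonian simulation [7], where cut problems are a known source of hardness [8]. Convex hulls of orbits have mostly been studied for compact groups [9], [10]. The groups here are noncompact, and even for acyclic placements their orbits are parameterized by polynomials of degree up to $n$. Convex hulls of polynomial images need not have any semidefinite description [11]. We use moment matrices [12] and restrictions on the monomials of nonnegative polynomials, in the spirit of [13]. The new point is that, without rigid pairs, moments of order two already give the exact answer.

**Paper contribution.** First, for placements without rigid pairs, we give convex inequalities that are necessary for realizability and whose strict form is sufficient (Theorem 1). Finitely many harmonics of one frequency suffice in the strict case. Second, we show that vibrating a depth-first search forest stabilizes any network of stable nodes (Theorem 2). This removes both the graph condition and the sign condition of [3], and uses the optimal worst-case number of edges. Third, we show that rigid pairs make linear optimization over the realizable set NP-hard (Theorem 3). We impose no amplitude bounds.

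**Notation.** Let $e_i$ be the standard basis vectors and $E_{ij}=e_ie_j^\top$. A pair $a=(j,i)$ is directed from $j$ to $i$, and $E_a=E_{ij}$. We write $[N,U]=NU-UN$ and $\langle Q,Z\rangle=\operatorname{tr}(QZ)$. Convex hull, closure and relative interior are denoted by conv, cl and ri.

## II. Problem formulation

### A. Network systems and placements

Consider $\dot x=Mx$ with $M=[m_{ij}]\in\mathbb R^{n\times n}$. Its graph $\mathcal G=(\mathcal V,\mathcal E)$ has an edge $(j,i)$ whenever $i\ne j$ and $m_{ij}\neq0$. The number $d_i=m_{ii}$ is the intrinsic dynamics of node $i$.

A *placement* consists of vibrated nodes $\mathcal V_c\subseteq\mathcal V$ and vibrated edges $\mathcal E_c\subseteq\mathcal E$. Its *generators* are the matrices $E_{ii}$, $i\in\mathcal V_c$, and $E_a$, $a\in\mathcal E_c$. The controlled system is

$$
\dot x=\Big(M+\frac1\varepsilon V\Big(\frac t\varepsilon\Big)\Big)x,\tag{1}
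$$

where $V$ is continuous, has zero mean, and takes values in the span of the generators.

### B. Functional networks

Let $\Psi'=V\Psi$ and $\Psi(0)=I$. We call $V$ a *vibration* if $\Psi$ and $\Psi^{-1}$ are bounded and the limit

$$
\bar M=\lim_{T\to\infty}\frac1T\int_0^T\Psi(s)^{-1}M\Psi(s)\,ds\tag{2}
$$

exists. As in [3], the functional network is the weighted graph of $\bar M$.

**Definition 1.** A matrix is *realizable* from a placement if it equals (2) for some vibration on that placement. The set of realizable matrices is denoted by $\mathcal R$.

If $V$ is odd and $2\pi$-periodic, uniqueness of solutions gives $\Psi(-s)=\Psi(s)$. Hence $\Psi(\pi)=\Psi(-\pi)$, so $\Psi$ is periodic and (2) is the average over $[0,\pi]$. In particular, every finite sum

$$
V(s)=\sum_{k\geq 1} V_k\sin(ks),
$$

with coefficients in the span of the generators, is a vibration. We call it *harmonic*. If a harmonic vibration realizes a Hurwitz matrix, then (1) is exponentially stable for all sufficiently small $\varepsilon>0$, by periodic averaging [14, Ch. 10].

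Our goal is to describe $\mathcal R$ in terms of $M$ and the placement.

## III. Realizable Functional Networks

### A. Functional networks as averages of conjugates

Write $j\rightsquigarrow i$ if a possibly empty path of vibrated edges leads from $j$ to $i$. A *component* always means a strongly connected component of $(\mathcal V,\mathcal E_c)$. Define

$$
\mathcal P=\{(j,i): j\rightsquigarrow i,\ i\not\rightsquigarrow j\},\qquad
\mathcal N=\operatorname{span}\{E_a:a\in\mathcal P\}.
$$

The relation $\mathcal P$ is transitive and acyclic, so $\mathcal N$ is an algebra of nilpotent matrices. Let $H_0$ be the group of matrices that are block diagonal along the components and whose blocks all have determinant one.

Let $H$ be the group generated by the matrices $e^{\tau E}$, where $\tau\in\mathbb R$ and $E$ is a generator. Put

$$
\mathcal O=\{g^{-1}Mg:g\in H\},\qquad \mathcal K=\operatorname{conv}\mathcal O .
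$$

The next two lemmas hold for every placement. All lemmas are proved in the Appendix.

**Lemma 1.** The group $H$ consists of the products $T(I+U)h$, where $U\in\mathcal N$, $h\in H_0$, and $T$ is a positive diagonal matrix that is constant on each component and equals one on components without a vibrated node. It is closed in $GL_n(\mathbb R)$ and contains every $\Psi(s)$.

**Lemma 2.** We have $\mathcal R\subseteq\mathcal K$, and every matrix in $\operatorname{ri}\mathcal K$ is realized by a harmonic vibration.

It remains to compute $\mathcal K$.

### B. Vibrational realizability

**Definition 2.** A two-node component $B=\{i,j\}$ is a *rigid pair* if

- (a) $(d_i-d_j)^2+4m_{ij}m_{ji}\le0$, and
- (b) every edge $(l,k)\in\mathcal E$ with $k\rightsquigarrow i\rightsquigarrow l$ has both ends in $B$.

A placement is *regular* if it has no rigid pair.

Both edges of a rigid pair are vibrated, and (a) forces their weights to have opposite signs. Thus every placement is regular under the sign assumption of [3]. In an arbitrary network, every placement without a cycle of vibrated edges is regular.

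The description of $\mathcal R$ has three ingredients. The first is a space of changes that, for regular placements, turn out to be unconstrained. Let $\mathcal W$ be the smallest subspace that contains $M$ and is invariant under $N\mapsto[N,E]$ for each generator $E$. Invariance under this map is equivalent to invariance under conjugation by all $e^{\tau E}$, so $\mathcal W=\operatorname{span}\mathcal O$.

**Definition 3.** The space $\mathcal L$ is spanned by the matrices

$$
U^2[N,U]\quad\text{and}\quad[N,E_{ij}],
$$

where $N\in\mathcal W$, $U\in\mathcal N$, and $i,j$ are distinct nodes of one component.

For rational $M$, bases of $\mathcal W$ and $\mathcal L$ can be computed in polynomial time. A basis of $\mathcal W$ is found by adding at most $n^2$ iterated commutators. By polarization, it then suffices to let $U$ be a sum of at most three matrices $E_a$, with repetitions allowed.

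The second ingredient is a partition of the nodes into *classes*. Each component that contains a vibrated node is a class. The remaining nodes, if there are any, form one more class. Let $M^{pq}$ be the $n\times n$ matrix that keeps the entries of $M$ with row in class $p$ and column in class $q$, and is zero elsewhere.

The third ingredient is a bilinear map. For a symmetric matrix $Z$ indexed by $\{0\}\cup\mathcal P$, set

$$
\Gamma(N,Z)=z_{00}N+\sum_{a\in\mathcal P}z_{0a}[N,E_a]-\sum_{a,b\in\mathcal P}z_{ab}\,E_a[N,E_b].
$$

**Definition 4.** The convex set $\mathcal S$ consists of the matrices

$$
\bar M=\sum_{p,q}\Gamma(M^{pq},Z^{pq})+L,\qquad L\in\mathcal L,\tag{3}
$$

where the symmetric matrices $Z,Z^{pq}$ and the real numbers $\theta_p$ satisfy $z_{00}=1$, $Z^{pp}=Z$ for all $p$, and

$$
Z\succeq0,\qquad
\begin{bmatrix}Z^{pq}&Z\\Z&Z^{qp}\end{bmatrix}\succeq0,\qquad
z^{pq}_{00}\ge e^{\theta_q-\theta_p}\qquad(p\ne q).\tag{4}
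$$

The set $\mathcal S^\circ$ is defined in the same way, with strict inequalities in (4).

**Theorem 1 (Vibrational realizability).** For any matrix $M$ and any regular placement, the following statements hold.

(I) Every realizable matrix belongs to $\mathcal S$.

(II) Every matrix in $\mathcal S^\circ$ is realized exactly by a harmonic vibration, and $\mathcal S^\circ=\operatorname{ri}\mathcal S$.

**Remark 1.** For a regular placement, a Hurwitz matrix is therefore realizable if and only if $\mathcal S$ contains one. Also, every continuous cost has the same infimum on $\mathcal R$ as on $\mathcal S$. Minimizing the distance to a target network is thus a convex program, and so is minimizing $\lambda_{\max}(\Pi\bar M+\bar M^\top\Pi)$ for a given $\Pi\succ0$. We do not claim an efficient test for the existence of a Hurwitz matrix in $\mathcal S$, and we do not decide which relative boundary points are realizable.

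Two special cases are particularly simple.

**Corollary 1 (Edges only).** For a regular placement with $\mathcal V_c=\emptyset$,

$$
\mathcal S=\{\Gamma(M,Z):Z\succeq0,\ z_{00}=1\}+\mathcal L ,
$$

and $Z$ has order at most $\binom n2+1$. For rational data, the infimum of a linear function $\varphi$ on $\mathcal R$ can be computed exactly in polynomial time.

Indeed, there is only one class. The infimum is $-\infty$ unless $\varphi$ vanishes on $\mathcal L$. In that case it is the infimum of the quadratic polynomial $u\mapsto\varphi(\Gamma(M,\xi\xi^\top))$, where $\xi=(1,u)$; see (5) below.

**Corollary 2 (Nodes only).** If $\mathcal V_c=\mathcal V$ and $\mathcal E_c=\emptyset$, then $\bar M\in\mathcal S$ if and only if $\bar M$ has the same diagonal and sign pattern as $M$, and

$$
\prod_{(j,i)\in C}|\bar m_{ij}|\ \ge\prod_{(j,i)\in C}|m_{ij}|
$$

for every directed cycle $C$ of $\mathcal G$. A Hurwitz matrix is realizable if and only if $M$ can be made Hurwitz by multiplying its edge weights by individual factors of at least one.

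Here $\mathcal P=\emptyset$ and $\mathcal L=0$. Conditions (3) and (4) say that the diagonal is unchanged and that $\bar m_{ij}=c_{ij}m_{ij}$ with $c_{ij}\ge e^{\theta_j-\theta_i}$. Such a potential $\theta$ exists exactly when the edge lengths $\log c_{ij}$ give no negative cycle. The factors $e^{\theta_j-\theta_i}$ are removed by a diagonal similarity.

The proof of Theorem 1 needs two more lemmas. The first shows that all terms of degree above two can be absorbed in $\mathcal L$.

**Lemma 3.** Let $N\in\mathcal W$, $h\in H_0$ and $U\in\mathcal N$.

- (a) $h^{-1}Nh\equiv N$ modulo $\mathcal L$.
- (b) $(I+U)^{-1}N(I+U)\equiv N+[N,U]-U[N,U]$ modulo $\mathcal L$.
- (c) If the placement is regular, every linear function that is bounded below on $\mathcal O$ vanishes on $\mathcal L$.

The second handles the interaction between vibrated nodes and vibrated edges.

**Lemma 4.** Let $Q$ and $Q^{pq}$ be symmetric matrices indexed by $\{0\}\cup\mathcal P$. Suppose that

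$$
Q(\nu):=Q+\sum_{p\ne q}\frac{\nu_q}{\nu_p}\,Q^{pq}\succeq0
$$

for all positive vectors $\nu$. Suppose also that, for each $a\in\mathcal P$, the entry $Q(\nu)_{aa}$ is a constant multiple of a single ratio $\nu_q/\nu_p$, where $p=q$ is allowed. Then

$$
\langle Q,Z\rangle+\sum_{p\ne q}\langle Q^{pq},Z^{pq}\rangle\ge0
$$

for all variables that satisfy the constraints of Definition 4.

*Proof of Theorem 1.* Put $M(\nu)=\sum_{p,q}(\nu_q/\nu_p)M^{pq}$. A common factor in $\nu$ has no effect. By Lemma 1, $\mathcal O$ therefore consists of the matrices on the left of

$$
h^{-1}(I+U)^{-1}M(\nu)(I+U)h\equiv\Gamma(M(\nu),\xi\xi^\top)\pmod{\mathcal L},\tag{5}
$$

where $\nu>0$, $h\in H_0$ and $U=\sum_a u_aE_a\in\mathcal N$ are arbitrary, and $\xi=(1,u)$. The congruence follows from Lemma 3(a) and (b).

The choice $Z^{pq}=(\nu_q/\nu_p)\xi\xi^\top$, $\theta_p=\log\nu_p$ satisfies (4). Hence $\mathcal O\subseteq\mathcal S$, and so $\mathcal K\subseteq\mathcal S$. Lemma 2 now gives (I).

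Next, let $\varphi$ be linear with $\varphi\ge\beta$ on $\mathcal O$. By Lemma 3(c), $\varphi$ vanishes on $\mathcal L$. Define symmetric matrices $Q,Q^{pq}$ by the identity

$$
\varphi\Big(\sum_{p,q}\Gamma(M^{pq},Z^{pq})\Big)-\beta z_{00}
=\langle Q,Z\rangle+\sum_{p\ne q}\langle Q^{pq},Z^{pq}\rangle ,
$$

where $Z^{pp}=Z$. By (5), $\xi^\top Q(\nu)\xi\ge0$ whenever $\xi_0=1$. Scaling and continuity give $Q(\nu)\succeq0$.

For $a=(j,i)$ we have $E_a[N,E_a]=N_{ji}E_a$. If $j$ is in class $p$ and $i$ is in class $q$, it follows that

$$
Q(\nu)_{aa}=-\varphi(E_a)\,m_{ji}\,\nu_q/\nu_p .
$$

Thus Lemma 4 applies, and $\varphi\ge\beta$ on $\mathcal S$. By separation, $\mathcal S\subseteq\operatorname{cl}\mathcal K$.

Convex sets with the same closure have the same relative interior [15, Thm. 6.3], so $\operatorname{ri}\mathcal S=\operatorname{ri}\mathcal K$. The strict form of (4) is feasible: take $Z=I$, $\theta=0$ and $Z^{pq}=2I$ for $p\ne q$. The strictly feasible variables therefore form the relative interior of the feasible set. A linear map sends the relative interior of a convex set onto that of its image [15, Thm. 6.6]. Hence $\mathcal S^\circ=\operatorname{ri}\mathcal S$, and Lemma 2 gives (II). $\square$

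### C. A placement that stabilizes every network of stable nodes

We now choose the placement. Run a depth-first search on $\mathcal G$ and vibrate the edges of the resulting forest, which point away from the roots. We use one property of this forest [16]: an edge of $\mathcal G$ between two disjoint subtrees always points from the subtree visited later to the one visited earlier.

**Theorem 2 (Placement for stabilization).**

(I) If $d_i<0$ for all $i$, then some harmonic vibration on the edges of any depth-first search forest of $\mathcal G$ makes (1) exponentially stable for all sufficiently small $\varepsilon$. At most $n-1$ edges are vibrated.

(II) For each $n\ge2$, there is a symmetric $M$ with $d_i=-1$ that cannot be stabilized by vibrating fewer than $n-1$ edges and nodes in total.

The placement in (I) depends only on the graph, while the waveform depends on the weights. On a complete graph, it uses $n-1$ edges where the placement of [3] uses $n(n-1)/2$. The proof applies Meerkov's idea of vibrating a single row or column [1] recursively. A root has access to its whole column through vibrated paths.

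*Proof of Theorem 2.* For (I), we show by induction on $n$ that $\mathcal K$ contains a Hurwitz matrix. Since being Hurwitz is an open condition, $\operatorname{ri}\mathcal K$ then contains one as well, and Lemma 2 applies. The case $n=1$ is immediate.

If the forest has several trees, then $M$ is block triangular along them. By induction, each diagonal block has a Hurwitz average of conjugates. Choose the conjugations independently in the different trees. The average of the full matrix is then block triangular with Hurwitz diagonal blocks.

Suppose that there is one tree, with root $1$. Deleting the root leaves a depth-first search forest of the remaining graph. By induction, averaging conjugations that fix the first coordinate gives a matrix

$$
\begin{bmatrix}d_1&c^\top\\ b&N\end{bmatrix}\in\mathcal K
$$

with $N$ Hurwitz. If $c=0$, we are done.

Otherwise, note that every node is reachable from the root, so $H$ contains $\begin{bmatrix}1&0\\ \pm u&I\end{bmatrix}$ for every vector $u$. The set $\mathcal K$ is convex and invariant under conjugation by $H$. Averaging these two conjugations replaces $b$ by $b-(c^\top u)u$ and leaves the other blocks unchanged.

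Choose $\Pi\succ0$ with $\Pi N+N^\top\Pi\prec0$. Choose $\kappa>0$ so large that $y=b+\kappa\Pi^{-1}c$ satisfies $c^\top y>0$. With $u=y/\sqrt{c^\top y}$, we obtain a matrix $\bar M\in\mathcal K$ whose lower left block is $-\kappa\Pi^{-1}c$. For $\hat\Pi=\operatorname{diag}(\kappa,\Pi)$,

$$
\hat\Pi\bar M+\bar M^\top\hat\Pi=\operatorname{diag}(2\kappa d_1,\ \Pi N+N^\top\Pi)\prec0 .
$$

Thus $\bar M$ is Hurwitz.

For (II), take $M=I-2\mathbf 1\mathbf 1^\top$. If at most $n-2$ entries are vibrated, two columns $i,j$ of $V$ vanish identically. Then $x(t)=e^t(e_i-e_j)$ solves (1) for every waveform and every $\varepsilon$. $\square$

### D. Examples

**Example 1 (An unavoidable side effect).** Take the bidirected ring on nodes $1,2,3,4$ with unit edge weights, and vibrate $a=(1,2)$ and $b=(3,4)$. Here $\mathcal L=0$. Keeping the intrinsic dynamics unchanged forces $z_{0a}=z_{0b}=0$. The remaining matrices of $\mathcal S$ are

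$$
M-\alpha E_{21}-\beta E_{43}-\gamma(E_{23}+E_{41}),\qquad \alpha,\beta\ge0,\quad\gamma^2\le\alpha\beta .
$$

The unvibrated edges $(3,2)$ and $(1,4)$ can thus be changed, but only together, and only by lowering both vibrated weights.

**Example 2 (Almost complete freedom).** Let $M=-I+kC$ with $k\ne0$ and $C=E_{21}+E_{32}+E_{13}$. This directed triangle violates the condition of [3]. Vibrate $(1,2)$ and $(2,3)$. For $U=uE_{21}+vE_{32}+wE_{31}$,

$$
(I+U)^{-1}C(I+U)=
\begin{bmatrix}
w&v&1\\
1-uw&-uv&-u\\
u-v-w^2+uvw&1-vw+uv^2&uv-w
\end{bmatrix}.
$$

The cubic terms show that $E_{31},E_{32}\in\mathcal L$. The monomials $u,v,w,uv,uw$ correspond to five different off-diagonal entries of $Z$. These can take any values with $Z\succ0$, because the diagonal entries other than $z_{00}$ can be made large. Hence

$$
\mathcal R=\{\bar M:\ \bar m_{13}=k,\ \operatorname{tr}\bar M=-3\}.
$$

Two signals assign seven independent parameters.

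**Example 3 (Stabilization through nodes alone).** Consider

$$
M_c=\begin{bmatrix}-1&-0.1c&1\\-0.1&-1&1\\1&1&-1\end{bmatrix},
$$

whose characteristic polynomial is $\lambda^3+3\lambda^2+(1-0.01c)\lambda+0.09(c-10)$. The symmetric matrix $M_1$ is unstable, whereas $M_c$ is Hurwitz for $10<c<32.5$. By Corollary 2, the network $M_1$ can be stabilized by vibrating only its nodes.

### E. Rigid pairs make the problem hard

Unless $\mathrm P=\mathrm{NP}$, the polynomial-time conclusion of Corollary 1 fails without regularity.

**Theorem 3 (Hardness).** Given an integer matrix $M$, a placement, a linear function $\varphi$ with integer coefficients and an integer $\beta$, it is NP-hard to decide whether $\varphi(\bar M)<\beta$ for some $\bar M\in\mathcal R$. This holds even if $d_i=-1$ for all $i$, no node is vibrated, and the vibrated edges form disjoint rigid pairs.

*Proof of Theorem 3.* We reduce from the unweighted maximum cut problem, which is NP-hard [17]. Take a graph with $r$ vertices, edge set $F$ and $m=|F|$. If its maximum cut has size $\chi$, then

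$$
\mu:=\min_{c\in[-1,1]^r}\sum_{\{k,l\}\in F}c_kc_l=m-2\chi\ge-m,
$$

because a function that is affine in each variable attains its minimum at a vertex of the cube.

Build $M$ from $2\times2$ blocks. The $r$ diagonal blocks equal $-I+J$, where $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. Block $(k,l)$ equals $e_2e_1^\top$ if $k<l$ and $\{k,l\}\in F$. All other blocks vanish. Vibrate the two edges within each diagonal block. These form rigid pairs, and $H$ consists of the matrices $h=\operatorname{diag}(h_1,\dots,h_r)$ with $\det h_k=1$.

Since $h_k^{-1}Jh_k=Jh_k^\top h_k$, the $(2,1)$ entry minus the $(1,2)$ entry of the $k$th diagonal block of $h^{-1}Mh$ equals the squared Frobenius norm $\|h_k\|^2$. The $(2,1)$ entry of a nonzero off-diagonal block $(k,l)$ equals $c_kc_l$, where $c_k=(h_k)_{11}$. With $\omega=m^2+m$, there is therefore an integer linear function such that

$$
\varphi(h^{-1}Mh)=\sum_{\{k,l\}\in F}c_kc_l+\omega\sum_k\|h_k\|^2 .
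$$

Choosing suitable $h_k=\pm I$ gives the value $2r\omega+\mu$.

For general $h$, let $\sigma_k\ge1$ be the largest singular value of $h_k$, and put $\delta=\max_k\sigma_k-1$. Then $|c_k|\le1+\delta$ and $\|h_k\|^2=\sigma_k^2+\sigma_k^{-2}\ge2+(\sigma_k-1)^2$. Hence

$$
\varphi(h^{-1}Mh)-2r\omega\ \ge\ (1+\delta)^2\mu+\omega\delta^2\ \ge\ \mu-2m\delta+m^2\delta^2\ \ge\ \mu-1 .
$$

By Lemma 2, $\varphi$ has the same infimum on $\mathcal R$ as on $\mathcal O$. Thus, for an integer $\chi_0$, we have $\chi\ge\chi_0$ if and only if $\inf_{\mathcal R}\varphi<2r\omega+m-2\chi_0+1$. $\square$

## IV. Conclusions

For every regular placement, we have determined the realizable functional networks up to the relative boundary. Edge vibrations are governed by one positive semidefinite matrix and a space of unconstrained changes. Vibrating all nodes and no edges amplifies edge weights, up to a diagonal similarity. The excluded configuration, the rigid pair, makes linear optimization NP-hard. For stabilizing networks of stable nodes, a depth-first search forest always suffices and has the optimal worst-case size. Our waveform construction gives no useful bound on the amplitudes or on the number of harmonics, and the realizable set under such bounds remains to be determined.

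## Appendix

*Proof of Lemma 1.* Let $H'$ consist of the matrices $g$ such that $g_{ij}=0$ unless $j\rightsquigarrow i$, and such that the diagonal block of each component has positive determinant, equal to one if the component has no vibrated node. This zero pattern defines an algebra, which is block triangular in a suitable order of the components. Hence $H'$ is a closed subgroup of $GL_n(\mathbb R)$, and it contains $H$. It contains $\Psi(s)$ by the Peano–Baker series and by Liouville's formula applied to each diagonal block.

Every product $T(I+U)h$ in the statement lies in $H'$. Conversely, given $g\in H'$, write its block diagonal part as $Th$. Then $T^{-1}gh^{-1}\in I+\mathcal N$, so $g$ is such a product.

It remains to show that the three factors lie in $H$. For distinct $i,j,k$, the group commutator of $I+\tau E_{ij}$ and $I+E_{jk}$ is $I+\tau E_{ik}$. Induction along a simple path gives $I+\tau E_{ij}\in H$ whenever $j\rightsquigarrow i$ and $j\ne i$. By Gaussian elimination, $H$ contains $H_0$ and $I+\mathcal N$. Finally, $T$ is a product of positive scalings of vibrated nodes and an element of $H_0$. $\square$

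*Proof of Lemma 2.* Since $\Psi$ and $\Psi^{-1}$ are bounded, Lemma 1 shows that $\Psi$ stays in a compact subset of $H$. The integrand of (2) thus stays in a compact subset of $\mathcal O$, whose convex hull is compact. Hence $\mathcal R\subseteq\mathcal K$.

Let $\bar M\in\operatorname{ri}\mathcal K$, and let $\mathcal A$ be the affine hull of $\mathcal K$. Choose a simplex in $\mathcal K$ that contains a closed ball $\mathcal B$ of $\mathcal A$ with center $\bar M$ and radius $\rho>0$. Write its vertices as convex combinations of finitely many matrices $M_k=g_k^{-1}Mg_k$, where $g_1,\dots,g_r\in H$. This gives continuous weights $\lambda_k(N)\ge0$, with sum one, such that $N=\sum_k\lambda_k(N)M_k$ on $\mathcal B$.

Put $g_0=I$. By the definition of $H$, a finite sequence of continuous pulses along generators moves $\Psi$ from $g_{k-1}$ to $g_k$. Fix one such input for each $k$, vanishing at its endpoints. It can be run in any prescribed time by rescaling time and amplitude.

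For $0<\delta<1$ and $N\in\mathcal B$, define $V_N$ on $[0,\pi]$ as follows. For $k=1,\dots,r$, run the $k$th input in time $\delta\pi/r$, and then apply zero for time $(1-\delta)\pi\lambda_k(N)$. Extend $V_N$ to an odd $2\pi$-periodic function. It is jointly continuous in $(N,s)$ and realizes

$$
(1-\delta)N+\delta M_*,
$$

where $M_*$ is independent of $N$ and $\delta$. Fix $\delta$ so small that this matrix is within $\rho/2$ of $N$ on $\mathcal B$.

The Fejér means of $V_N$ are harmonic vibrations that depend continuously on $N$. By equicontinuity, they converge to $V_N$ uniformly in $(N,s)$. By Grönwall's inequality, the matrices that they realize also converge uniformly. A Fejér mean of sufficiently high fixed order therefore realizes a matrix $\Phi(N)\in\mathcal A$, where $\Phi$ is continuous and $\|\Phi(N)-N\|\le\rho$.

The map $N\mapsto\bar M+N-\Phi(N)$ sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, and there $\Phi(N)=\bar M$. $\square$

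*Proof of Lemma 3.* (a) Let $E=E_{ij}$ with $i\ne j$ in one component. Since $\mathcal W$ is invariant under $H$,

$$
\frac{d}{d\tau}\,e^{-\tau E}Ne^{\tau E}=[e^{-\tau E}Ne^{\tau E},E]\in\mathcal L .
$$

Integration proves the claim for $h=e^{\tau E}$. These matrices generate $H_0$.

(b) Since $U$ is nilpotent, we have the finite expansion

$$
(I+U)^{-1}N(I+U)=N+\sum_{k\ge0}(-U)^k[N,U].\tag{6}
$$

Consider the commuting operators $\ell(N)=UN$ and $\partial(N)=[N,U]$. Invariance of $\mathcal W$ under conjugation by $I+\tau U$ gives $\partial\mathcal W\subseteq\mathcal W$. We must show that $\ell^k\partial\mathcal W\subseteq\mathcal L$ for all $k\ge2$. For $k=2$, this is part of Definition 3.

Assume the claim for the exponents $2,\dots,k$. In $U^2[N,U]$, replace $U$ by $U+\tau U^k\in\mathcal N$ and take the coefficient of $\tau$. This gives

$$
2U^{k+1}[N,U]+U^2[N,U^k]\in\mathcal L .
$$

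Right multiplication by $U$ is $\ell+\partial$, so this matrix equals

$$
(k+2)\,\ell^{k+1}\partial N+\sum_{i=2}^k\binom ki\,\ell^{k+2-i}\,\partial\big(\partial^{i-1}N\big).
$$

The sum lies in $\mathcal L$ by the induction hypothesis. Hence $\ell^{k+1}\partial N\in\mathcal L$.

(c) Let $\varphi$ be bounded below on $\mathcal O$. Since $\mathcal O$ spans $\mathcal W$, it suffices to consider $N\in\mathcal O$ in Definition 3.

*Cubic terms.* With $U=\sum_a u_aE_a$, the polynomial $f(u)=\varphi((I+U)^{-1}N(I+U))$ is bounded below. Suppose that its degree is $d\ge3$. By (6), its leading form is

$$
f_d(u)=(-1)^{d-1}\varphi(U^{d-1}[N,U]),
$$

and this form must be nonnegative. Since $\mathcal P$ is acyclic, every monomial in $U^{d-1}$ is a product of $d-1$ distinct variables. Every monomial of $f_d$ therefore contains a variable to the first power. Hence $f_d$ has mean zero when the $u_a$ are independent standard Gaussians. A nonnegative polynomial with this property vanishes, a contradiction. Thus $\deg f\le2$, and $\varphi(U^2[N,U])=0$.

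*Terms within a component.* Let $B$ be a component with at least two nodes. We first find distinct $i,j\in B$ such that the $(j,i)$ entry takes both signs on $\mathcal O$. All conjugations used below belong to $H$ by Lemma 1.

If $|B|\ge3$, choose a vibrated edge $(i,j)$ in $B$, so that $m_{ji}\ne0$. Reversing the signs of coordinate $i$ and of a third coordinate in $B$ reverses this entry.

If $B=\{i,j\}$ and Definition 2(a) fails, the block of $M$ on $B$ has distinct real eigenvalues. Diagonalize it by an element of $H_0$, and then conjugate by $I+\tau E_{ji}$. The $(j,i)$ entry becomes a nonzero multiple of $\tau$.

If $|B|=2$ and Definition 2(b) fails, let $(l,k)$ be an edge that violates it, so that $m_{kl}\ne0$. There are two cases.

- Suppose that $l\in B$, so $k\notin B$. Put $i=l$ and let $j$ be the other node of $B$. Conjugation by $I+\tau E_{jk}$ changes the $(j,i)$ entry to $m_{ji}-\tau m_{kl}$.
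- Suppose that $l\notin B$. Then $N_{jl}\ne0$ for some $N\in\mathcal O$ and $j\in B$. If $k\in B$, take $N=M$ and $j=k$. Otherwise, conjugation by $I+\tau E_{jk}$ changes the $(j,l)$ entry to $m_{jl}-\tau m_{kl}$, which is nonzero for some $\tau$. Let $i$ be the other node of $B$. Conjugating $N$ by $I+\tau E_{li}$ changes its $(j,i)$ entry to $N_{ji}+\tau N_{jl}$.

By regularity, these cases are exhaustive.

Now let $R$ be any nilpotent matrix of rank one supported on $B\times B$. It is conjugate under $H_0$ to a nonzero multiple of $E_{ij}$. Since $\operatorname{tr}(NE_{ij})=N_{ji}$, the function $\operatorname{tr}(NR)$ takes both signs on $\mathcal O$. For $N\in\mathcal O$, the orbit contains the curve

$$
(I-\tau R)N(I+\tau R)=N+\tau[N,R]-\tau^2\operatorname{tr}(NR)\,R .
$$

Boundedness from below gives $\operatorname{tr}(NR)\varphi(R)\le0$ for all $N\in\mathcal O$, so $\varphi(R)=0$. Then $\varphi$ is affine along the curve, and boundedness gives $\varphi([N,R])=0$. This applies in particular to every off-diagonal matrix unit within $B$. $\square$

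*Proof of Lemma 4.* For $p\ne q$, set $\nu_q=\rho$, $\nu_p=1/\rho$ and all other coordinates to one. Dividing $Q(\nu)$ by $\rho^2$ and letting $\rho\to\infty$ gives

$$
Q^{pq}\succeq0.\tag{7}
$$

Write $Q(\nu)_{aa}=\kappa_aw_a(\nu)$, where $w_a$ is the ratio in the hypothesis. For $p\ne q$, let $\mathcal P_{pq}$ be the set of $a$ with $w_a=\nu_q/\nu_p$. Let $\mathcal P_0$ be the set of $a$ with $w_a=1$. Distinct Laurent monomials are linearly independent, so $Q^{pq}_{aa}=0$ for $a\in\mathcal P\setminus\mathcal P_{pq}$. By (7), $Q^{pq}$ is supported on the rows and columns in $\{0\}\cup\mathcal P_{pq}$.

We claim that, for $a,b\in\mathcal P$, we have $Q_{ab}=0$ unless $w_aw_b\equiv1$. If this monomial is not constant, choose a sequence of $\nu$ along which it tends to zero. Then

$$
Q(\nu)_{ab}^2\le\kappa_a\kappa_bw_aw_b\to0 .
$$

If $a$ and $b$ do not lie in a common $\mathcal P_{pq}$, then $Q(\nu)_{ab}=Q_{ab}$. If they do, then $Q(\nu)_{ab}=Q_{ab}+w_aQ^{pq}_{ab}$ and $w_a=w_b\to0$. Either way, the claim follows.

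Put $f(\nu,u)=\xi^\top Q(\nu)\xi\ge0$, where $\xi=(1,u)$. For $p<q$ and $w=\nu_q/\nu_p$, define

$$
\zeta_{pq}=(w^{1/2},\,w^{-1/2}),\qquad
y_{pq}=(w^{1/2}u_{\mathcal P_{pq}},\ w^{-1/2}u_{\mathcal P_{qp}}).
$$

By the support restrictions just proved,

$$
f=f_0(1,u_{\mathcal P_0})+\sum_{p<q}f_{pq}(\zeta_{pq},y_{pq}),
$$

where $f_0$ and $f_{pq}$ are quadratic forms with constant coefficients. For instance, a linear term $u_a$ with $a\in\mathcal P_{pq}$ is the product of $w^{-1/2}$ and $w^{1/2}u_a$.

The summands involve disjoint sets of variables $u_a$. For fixed $\nu$, each is therefore bounded below. Write one of the forms $f_{pq}$ as $y^\top Ay+2y^\top B\zeta+\zeta^\top C\zeta$. Boundedness in $y$ gives $A\succeq0$ and $B\zeta\in\operatorname{range}A$. The vectors $\zeta$ span $\mathbb R^2$ as $w$ varies, so $\operatorname{range}B\subseteq\operatorname{range}A$. With the pseudoinverse $A^+$, the form equals

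$$
(y+A^+B\zeta)^\top A\,(y+A^+B\zeta)+\zeta^\top(C-B^\top A^+B)\zeta .
$$

Complete the square in $f_0$ in the same way. We obtain $f=\sigma+\psi$, where $\sigma$ is a sum of positive semidefinite forms in the vectors $(1,u_{\mathcal P_0})$ and $(\zeta_{pq},y_{pq})$, and

$$
\psi(\nu)=\min_uf(\nu,u)=\gamma+\sum_{p\ne q}\alpha_{pq}\frac{\nu_q}{\nu_p}\ \ge0 .
$$

The argument for (7) shows that $\alpha_{pq}\ge0$.

Finally, take variables that satisfy Definition 4. Define a linear functional $\Lambda$ on the span of the entries of $\xi\xi^\top$ and $(\nu_q/\nu_p)\xi\xi^\top$ by sending these matrices to $Z$ and $Z^{pq}$. It is well defined because, apart from symmetry, the entries are distinct Laurent monomials.

The functional sends the outer product of each of the vectors $(1,u_{\mathcal P_0})$ and $(\zeta_{pq},y_{pq})$ with itself to a principal submatrix of a matrix in (4), up to reordering. Hence $\Lambda(\sigma)\ge0$. Moreover,

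$$
\Lambda(\psi)=\gamma+\sum_{p\ne q}\alpha_{pq}z^{pq}_{00}\ \ge\ \gamma+\sum_{p\ne q}\alpha_{pq}e^{\theta_q-\theta_p}=\psi(e^\theta)\ge0 .
$$

Therefore $\langle Q,Z\rangle+\sum_{p\ne q}\langle Q^{pq},Z^{pq}\rangle=\Lambda(f)\ge0$. $\square$
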